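\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathrm T}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\pf}[1]{\smallskip\noindent\hspace{1em}\textbf{\itshape #1:}}
\newcommand{\qed}{\hfill$\blacksquare$\smallskip}

\begin{document}
\title{Sharp Prediction Error Bounds of Adam Algorithms for Stochastic Dynamic Systems without Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zheng, Jin and Guo recently bounded the prediction error of Adam for time-varying stochastic systems whose data need not be exciting. We determine how far that bound can be improved. Let $\alpha$ be the stepsize, $c_0\le1$ the offset, $d$ the dimension, $C_\Delta$ the parameter drift, and $\rho=(1-\beta_2)/\alpha$. Under their sector condition with exponent $p=2$, and for $d\ge8$ and $\beta_2\ge1/2$, the worst-case long-run error has the exact order
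\[
\frac{\alpha}{(1-\beta_1)(c_0+d^{-1/2})}+\frac{C_\Delta}{\alpha}+\min\Bigl\{\sqrt d\,\rho,\sqrt{\rho/c_0}\Bigr\},
\]
truncated at one. The lower bound is attained by noise-free linear regression with the absolute loss. For least squares with small stepsizes, the square root of $\rho/c_0$ becomes a power $2/3$, which is also sharp. After optimal tuning, the error floor in high dimension is therefore $(1-\beta_2)^{1/3}$ in general and $(1-\beta_2)^{2/5}$ for least squares, whereas the earlier bound gives $(1-\beta_2)^{1/4}$. Moving the offset inside the square root changes the denominator by a factor of at most $\sqrt2$, yet lowers both floors to $O((1-\beta_2)^{1/2})$.
\end{abstract}

\section{Introduction}
Adam~\cite{kingma} divides a moving average of gradients, coordinate by coordinate, by the square root of a moving average of their squares. It is a standard method for training large models. Since it is cheap and forgets old data, it is also a natural tool for the online prediction of time-varying systems. There the data may be dependent and nonstationary, and they may leave most directions of the parameter space unexcited.

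The forgetting has a known cost. Reddi et al.~\cite{reddi} showed that a nonmonotone denominator can give Adam nonzero average regret, and Heilman and Mohanty~\cite{heilman} extended this to all momentum parameters. These examples are one-dimensional and use vanishing stepsizes. In the other direction, Zhang et al.~\cite{zhang} proved convergence to a neighborhood of the critical points of a fixed finite sum when $\beta_2$ is large. Quantitative lower bounds for static objectives were obtained by Kim~\cite{kim}, and by Kim and Fan~\cite{kimfan}, who exhibited a cost of the shared offset in high dimension. Both works use rare, large noise values over a finite horizon.

For time-varying problems, Sahu et al.~\cite{sahu} gave tracking bounds under a strong monotonicity condition. The closest work to ours is that of Zheng, Jin and Guo~\cite{zjg}, which builds on studies of gradient prediction~\cite{liu} and momentum LMS~\cite{jin}. Put $\delta_i=1-\beta_i$. Under a sector condition with exponent $p\in[1,2]$, and with no excitation, their Theorem~2 bounds the long-run prediction error $J$ by
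\begin{equation}\label{old}
J^{2/p}=O\Bigl(\frac{\alpha^2+\beta_1^2\delta_1^2+\sqrt{\delta_2}+C_\Delta}{\alpha\delta_1}\Bigr),
\end{equation}
provided that $\alpha^2+\beta_1^2<\sqrt{\beta_2}$. The constant is independent of the dimension but grows as the offset decreases. Hyperparameter guidelines are drawn from \eqref{old} in~\cite{zjg}. However, the bound alone does not tell which of its terms belong to the algorithm and which to the analysis, and the lower bounds above do not decide this.

This paper settles the question for $p=2$. The contributions are as follows.
\begin{enumerate}
\item \emph{First,} we prove upper and lower bounds that match up to constants, simultaneously in the four hyperparameters, the drift and the dimension. The term $\beta_1^2\delta_1/\alpha$ in \eqref{old} can be removed. The second-moment term grows like $\sqrt d\,\delta_2/\alpha$ until it saturates at $\sqrt{\delta_2/(\alpha c_0)}$.
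\item \emph{Second,} for a class that contains least squares and logistic regression, we show that the saturation level is $(\delta_2/(\alpha c_0))^{2/3}$. The upper bounds come from a multiscale estimate of the energy injected by the changing denominator. The lower bounds come from regressors that carry the estimation error through the coordinates as a traveling wave.
\item \emph{Third,} we find the error floors that remain after tuning, and prove a polynomial separation between the denominators $\sqrt v+c_0$ and $\sqrt{v+c_0^2}$. Both forms occur in the literature (see, e.g.,~\cite{cattaneo}).
\end{enumerate}

Section~\ref{s2} describes the model and the algorithm. Section~\ref{s3} states the results, Section~\ref{s4} proves them, and Section~\ref{s5} concludes.

\noindent\textbf{Notation.}
$\|\cdot\|$ is the Euclidean norm and $\|x\|_Q^2=x^\T Qx$. Squares, roots, quotients and inequalities of vectors are elementwise, and $\mathbf 1$ is the all-ones vector. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. In upper bounds, $C$ depends only on the constants $L,M_\psi,M_g,C_w,\kappa,K$ introduced below. In lower bounds it is absolute. It never depends on $d$, $C_\Delta$ or the hyperparameters. For a random sequence,
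\[
\av{a_k}\triangleq\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\E a_k .
\]

\section{Problem formulation and algorithm}\label{s2}
\subsection{Problem formulation}
We use the model of~\cite{zjg},
\[
y_{k+1}=G_k(\phi_k,\theta_k,\varepsilon_{k+1}),\quad k\ge0,
\]
with scalar output $y_{k+1}$, regressor $\phi_k$, noise $\varepsilon_{k+1}$ and unknown parameter $\theta_k\in\mathbb R^d$. Let $\mathcal F_k=\sigma\{y_i,\phi_i,\theta_i,\ i\le k\}$. An estimate $\hat\theta_k$ gives the prediction $f_k(\phi_k,\hat\theta_k)$, which is scored by a loss $\mathcal L\ge0$. We study the long-run prediction error
\[
J\triangleq\bigl\langle\mathcal L\bigl(f_k(\phi_k,\theta_k),f_k(\phi_k,\hat\theta_k)\bigr)\bigr\rangle .
\]

\subsection{The Adam algorithm}
Let $\ell_{k+1}\in\partial_{\hat y}\mathcal L(y_{k+1},f_k(\phi_k,\hat\theta_k))$ and $g_k\in\partial_\vartheta f_k(\phi_k,\hat\theta_k)$ be Clarke selections, and put $\xi_{k+1}=\ell_{k+1}g_k$. Fix a compact convex set $D$, and let $\Pi_Q$ be the projection onto $D$ in the norm $\|\cdot\|_Q$. Starting from $\hat\theta_0\in D$ and $m_0=v_0=0$, the algorithm of~\cite{zjg} is
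\begin{equation}\label{adam}
\begin{aligned}
m_{k+1}&=\beta_1m_k+\delta_1\xi_{k+1},\\
v_{k+1}&=\beta_2v_k+\delta_2\xi_{k+1}^2,\\
\hat\theta_{k+1}&=\Pi_{Q_{k+1}}\bigl(\hat\theta_k-\alpha Q_{k+1}^{-1}m_{k+1}\bigr),
\end{aligned}
\end{equation}
where $Q_k=\operatorname{diag}(s_k)$ and $s_k=\sqrt{v_k}+c_0\mathbf 1$.

Throughout, $\alpha>0$, $\beta_1,\beta_2\in[0,1)$ and $0<c_0\le1$. The last condition says that the offset does not exceed the scale of the gradients. (As $c_0\to\infty$ with $\alpha/c_0$ fixed, Adam turns into a nonadaptive momentum method.) We define
\begin{equation}\label{defs}
\begin{aligned}
q&\triangleq c_0+d^{-1/2},& A&\triangleq\frac{\alpha}{\delta_1q},\\
\rho&\triangleq\frac{\delta_2}{\alpha},& B_\nu&\triangleq\min\Bigl\{\sqrt d\,\rho,\Bigl(\frac{\rho}{c_0}\Bigr)^{\nu}\Bigr\}.
\end{aligned}
\end{equation}

\section{The main results}\label{s3}
Write $x_k=\hat\theta_k-\theta_k$, $\psi_k=\E[\ell_{k+1}\mid\mathcal F_k]$ and $w_{k+1}=\ell_{k+1}-\psi_k$.

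\subsection{Upper bounds}
The first two assumptions are those of \cite[Theorem 2]{zjg}, stated along the estimates, which is how they are used there.

\begin{assumption}[Bounded parameters]\label{a1}
The set $D$ lies in the ball of radius $L$ about the origin, $\theta_k\in D$, and $\E\|\theta_{k+1}-\theta_k\|^2\le C_\Delta^2$ for all $k$.
\end{assumption}

\begin{assumption}[Sector condition]\label{a2}
For all $k$, $|\psi_k|\le M_\psi$, $\|g_k\|\le M_g$ and $\E w_{k+1}^2\le C_w^2$. For some $\kappa>0$ and $p\in[1,2]$,
\[
\psi_kg_k^\T x_k\ge\kappa\,\mathcal L\bigl(f_k(\phi_k,\theta_k),f_k(\phi_k,\hat\theta_k)\bigr)^{2/p}.
\]
\end{assumption}

The next assumption is needed only for the second part of Theorem~\ref{t1}.

\begin{assumption}[Self-bounding gradients]\label{a3}
For all $k$, $\psi_k^2\le K\psi_kg_k^\T x_k$ and $\E[w_{k+1}^2\mid\mathcal F_k]\le C_w^2$.
\end{assumption}

\begin{remark}
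The first inequality in Assumption~\ref{a3} holds whenever $\psi_k$ is a nondecreasing $K$-Lipschitz function of $g_k^\T x_k$ that vanishes at zero. This covers least squares with martingale difference noise, and logistic regression. It fails for the absolute loss without noise.
\end{remark}

\begin{theorem}\label{t1}
Let Assumptions~\ref{a1} and~\ref{a2} hold.
\begin{enumerate}
\item[(i)] For all hyperparameters,
\begin{equation}\label{up1}
J^{2/p}\lesssim\min\Bigl\{1,\ A+\frac{C_\Delta}{\alpha}+B_{1/2}\Bigr\}.
\end{equation}
\item[(ii)] Let Assumption~\ref{a3} hold as well. There is $c_*\in(0,1]$, depending only on $K$ and $M_g$, such that $\alpha\le c_*c_0\delta_1$ implies
\begin{equation}\label{up2}
J^{2/p}\lesssim\min\Bigl\{1,\ \frac{\alpha}{c_0}+\frac{C_\Delta}{\alpha}+B_{2/3}\Bigr\}.
\end{equation}
\end{enumerate}
\end{theorem}

All proofs are given in Section~\ref{s4}.

\begin{remark}
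For fixed $c_0$, \eqref{up1} improves \eqref{old} in three places. The term $\beta_1^2\delta_1/\alpha$ disappears, the drift term loses its factor $1/\delta_1$, and $\sqrt{\delta_2}/(\alpha\delta_1)$ is replaced by at most $\sqrt{\delta_2/\alpha}$. Moreover, for fixed $d$, \eqref{up1} remains informative as $c_0\to0$.
\end{remark}

\subsection{Lower bounds}
Our examples are linear systems
\begin{equation}\label{lin}
y_{k+1}=\phi_k^\T\theta_k+\varepsilon_{k+1},\quad f_k(\phi_k,\vartheta)=\phi_k^\T\vartheta,
\end{equation}
with deterministic $\theta_k$ and $\phi_k$, and $\|\phi_k\|\le1$. The loss is either the \emph{absolute loss} $|y-\hat y|$, with the selection $\operatorname{sgn}(0)=1$, or the \emph{squared loss} $\frac12(y-\hat y)^2$. The examples satisfy Assumptions~\ref{a1} and~\ref{a2}, at every point of $D$, with
\begin{equation}\label{consts}
p=2,\quad L=\sqrt2,\quad M_\psi=2,\quad M_g=C_w=\kappa=1 .
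\end{equation}
Those with the squared loss also satisfy Assumption~\ref{a3} with $K=1$.

\begin{theorem}\label{t2}
Let $d\ge8$ and $0\le C_\Delta\le1$, and fix any hyperparameters with $\beta_2\ge1/2$.
\begin{enumerate}
\item[(i)] There are $D$, $\hat\theta_0$ and a system \eqref{lin} with $\varepsilon_k\equiv0$ for which, under the absolute loss,
\begin{equation}\label{low1}
J\gtrsim\min\Bigl\{1,\ A+\frac{C_\Delta}{\alpha}+B_{1/2}\Bigr\}.
\end{equation}
\item[(ii)] Let $A\le c_*$, where $c_*$ is a small absolute constant. There are $D$, $\hat\theta_0$ and a system \eqref{lin} with martingale difference noise $|\varepsilon_k|\le2$ for which, under the squared loss,
\begin{equation}\label{low2}
J\gtrsim\min\Bigl\{1,\ \frac{\alpha}{q}+\frac{C_\Delta}{\alpha}+B_{2/3}\Bigr\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
The right-hand sides of \eqref{up1} and \eqref{low1} are identical. Those of \eqref{up2} and \eqref{low2} differ only in $\alpha/c_0$ versus $\alpha/q$. They have the same order if $c_0\ge d^{-1/2}$, or if $c_0$ is treated as a constant as in~\cite{zjg}. The proof of \eqref{up1} bounds $\av{\xi_{k+1}^\T x_k}$ without using its sign. Hence the same expression is also the exact order of the worst-case long-run average dynamic regret of \eqref{adam} for Lipschitz convex losses.
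\end{remark}

\begin{remark}
The term $B_\nu$ arises as follows. A regressor orthogonal to the error can enlarge the denominators of the coordinates that carry the error, without correcting it. This raises $\|x_k\|_{Q_k}^2$ at no cost. Other regressors then move the error to coordinates with small denominators, and the added energy is paid out as prediction loss. The square root is steep near zero, so the gain is largest when each coordinate has had time to forget its previous turn. More coordinates allow more time.
\end{remark}

\subsection{Hyperparameter selection}
The steepness of the square root can be removed by moving the offset.

\begin{theorem}\label{t3}
Replace $s_k$ in \eqref{adam} by $\sqrt{v_k+c_0^2\mathbf 1}$. Then Theorem~\ref{t1} holds with $B_1$ in place of both $B_{1/2}$ and $B_{2/3}$.
\end{theorem}

\begin{corollary}\label{cor}
Let $d\ge8$, $\beta_2\ge1/2$ and $C_\Delta\le1$. Take the supremum below over all systems, sets $D$ and initial estimates that satisfy Assumptions~\ref{a1} and~\ref{a2} with \eqref{consts}. Then
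\begin{equation}\label{tuned}
\inf_{\alpha,\beta_1,c_0}\sup J\asymp\sqrt{C_\Delta}+\min\bigl\{d^{1/4}\delta_2^{1/2},\ \delta_2^{1/3}\bigr\}.
\end{equation}
If we also impose Assumption~\ref{a3} with $K=1$, and tune within $\alpha\le c_*c_0\delta_1$ for a small absolute $c_*$, then \eqref{tuned} holds with $\delta_2^{2/5}$ in place of $\delta_2^{1/3}$. For the algorithm of Theorem~\ref{t3}, the left-hand side is $O(\sqrt{C_\Delta}+\delta_2^{1/2})$ in both cases, uniformly in $d$.
\end{corollary}

\begin{remark}
To reach the error $\sqrt{C_\Delta}$, \eqref{old} asks for $\delta_2\lesssim C_\Delta^2$. The necessary and sufficient condition is $\delta_2\lesssim C_\Delta$ in fixed dimension. Uniformly in the dimension, it is $\delta_2\lesssim C_\Delta^{3/2}$ in general and $\delta_2\lesssim C_\Delta^{5/4}$ for least squares. With the offset inside the root, $\delta_2\lesssim C_\Delta$ suffices in every dimension. Note that the three quantities $\min\{1,B_\nu\}$ coincide if $c_0\le d^{-1/2}$, so the separation concerns larger offsets.
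\end{remark}

\section{Proofs of the main theorems}\label{s4}
\subsection{Proofs of the upper bounds}
The average $\av{\cdot}$ is monotone and subadditive, and it obeys the Cauchy--Schwarz and Minkowski inequalities. A summand with bounded expectations may be shifted in time without changing the average. Put $M^2=M_g^2(M_\psi^2+C_w^2)$ and
\begin{gather*}
r_k=\sqrt{v_k},\quad H_k=m_k^\T Q_k^{-1}m_k,\quad \eta=\alpha/c_0,\quad\bar\rho=\rho/c_0,\\
\mathcal E=\av{\psi_kg_k^\T x_k},\quad P=\av{x_k^\T(Q_{k+1}-Q_k)x_k}.
\end{gather*}
By Jensen's inequality, $\kappa J^{2/p}\le\mathcal E\lesssim1$, so it suffices to bound $\mathcal E$. Each of $\E\|\xi_k\|^2$, $\E\|m_k\|^2$ and $\E\|r_k\|^2$ is at most $M^2$. Since $\Pi_Q$ is nonexpansive in $\|\cdot\|_Q$,
\begin{equation}\label{step}
\|\hat\theta_{k}-\hat\theta_{k-1}\|_{Q_{k}}\le\alpha H_{k}^{1/2},\quad
\|\hat\theta_{k}-\hat\theta_{k-1}\|\le\eta\|m_{k}\|.
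\end{equation}

The first lemma handles the momentum by the telescoping idea of Alacaoglu et al.~\cite{alacaoglu}, and the drift as in~\cite{zinkevich}. With $\gamma=\beta_1/\delta_1$, define
\[
V_k(\vartheta)=\|\hat\theta_k-\vartheta\|_{Q_k}^2-2\alpha\gamma\,m_k^\T(\hat\theta_k-\vartheta).
\]

\begin{lemma}\label{l1}
For $\vartheta\in D$ and $e=\hat\theta_k-\vartheta$,
\begin{equation}\label{one}
\begin{aligned}
V_{k+1}(\vartheta)\le{}&V_k(\vartheta)-2\alpha\xi_{k+1}^\T e\\
&+e^\T(Q_{k+1}-Q_k)e+\frac{2\alpha^2}{\delta_1}H_{k+1}.
\end{aligned}
\end{equation}
If $\alpha\le\delta_1$, then
\begin{equation}\label{energy}
\mathcal E\le\frac{\alpha}{\delta_1}\av{H_k}+\frac{P}{2\alpha}+C\frac{C_\Delta}{\alpha}.
\end{equation}
\end{lemma}

\pf{Proof}
Let $e'=\hat\theta_{k+1}-\vartheta$. Nonexpansiveness and \eqref{step} give
\begin{align*}
\|e'\|_{Q_{k+1}}^2&\le\|e\|_{Q_{k+1}}^2-2\alpha m_{k+1}^\T e+\alpha^2H_{k+1},\\
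-m_{k+1}^\T e'&\le-m_{k+1}^\T e+\alpha H_{k+1}.
\end{align*}
Add $2\alpha\gamma$ times the second line to the first. Since $(1+\gamma)m_{k+1}=\gamma m_k+\xi_{k+1}$ and $1+2\gamma\le2/\delta_1$, we obtain \eqref{one}.

Next, $V_{k+1}(\theta_{k+1})-V_{k+1}(\theta_k)$ is at most
\[
\bigl[4L(c_0+\|r_{k+1}\|)+2\alpha\gamma\|m_{k+1}\|\bigr]\|\theta_{k+1}-\theta_k\|,
\]
whose expectation is $\lesssim C_\Delta$ when $\alpha\le\delta_1$. Take $\vartheta=\theta_k$ in \eqref{one} and average. Then \eqref{energy} follows, because $\E V_k(\theta_k)$ is bounded and $\E[w_{k+1}g_k^\T x_k]=0$.\qed

Part (iii) of the next lemma treats $P$ as an integral of one rough sequence against another, in the spirit of Young's inequality~\cite{young}. For integers $W\ge1$, let $\omega(W)=\av{\|x_{k+W}-x_k\|^2}^{1/2}$, and note that $\omega(W)\le4L$.

\begin{lemma}\label{l2}
\begin{enumerate}
\item[(i)] If $\beta_1\le\beta_2$, then $\av{H_k}\lesssim1/q$.
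\item[(ii)] $P\lesssim\sqrt d\,\delta_2$.
\item[(iii)] If $S>0$ and $\omega(W)\lesssim(SW)^{2/3}$ for all $W$, then $P\lesssim\sqrt{\delta_2S}$.
\end{enumerate}
\end{lemma}

\pf{Proof}
The vector $t_k=r_{k+1}-\sqrt{\beta_2}\,r_k$ is nonnegative, and
\begin{equation}\label{tk}
\av{\mathbf 1^\T t_k}=(1-\sqrt{\beta_2})\av{\mathbf 1^\T r_k}\le\delta_2\sqrt d\,M .
\end{equation}
As $s_{k+1}-s_k\le t_k$ and $\|x_k\|\le2L$, this proves (ii).

For (i), observe that $\delta_2\xi_{k+1}^2/s_{k+1}=(r_{k+1}^2-\beta_2r_k^2)/s_{k+1}\le2t_k$. Convexity of the square and $s_{k+1}\ge\sqrt{\beta_2}s_k\ge\sqrt{\beta_1}s_k$ then give
\[
H_{k+1}\le\sqrt{\beta_1}H_k+\frac{2\delta_1}{\delta_2}\mathbf 1^\T t_k .
\]
Thus $\av{H_k}\le4\sqrt dM$ by \eqref{tk}. Also $\av{H_k}\le M^2/c_0$, and $\min\{\sqrt d,1/c_0\}\le2/q$.

For (iii), we first note that
\[
\E\|r_{k+W}-r_k\|^2\le\E\|v_{k+W}-v_k\|_1\le2W\delta_2M^2 .
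\]
Let $I(W)=W^{-1}\av{(x_k^2)^\T(r_{k+W}-r_k)}$. Then $I(1)=P$, and $I(W)\to0$ as $W\to\infty$. We average the identity
\begin{align*}
&(x_k^2)^\T(r_{k+W}-r_k)+(x_{k+W}^2)^\T(r_{k+2W}-r_{k+W})\\
&\quad=(x_k^2)^\T(r_{k+2W}-r_k)\\
&\qquad+(x_{k+W}^2-x_k^2)^\T(r_{k+2W}-r_{k+W})
\end{align*}
and use $\|x_{k+W}^2-x_k^2\|\le4L\|x_{k+W}-x_k\|$. This gives
\[
I(W)\le I(2W)+C\omega(W)\sqrt{\delta_2/W}.
\]
Summing over $W=2^j$, we find
\[
P\lesssim\sqrt{\delta_2}\sum_{j\ge0}2^{-j/2}\min\{1,(2^jS)^{2/3}\}\lesssim\sqrt{\delta_2S},
\]
since the sum splits at $2^jS=1$ into two geometric series.\qed

Under Assumption~\ref{a3}, a small prediction error forces the estimate to move slowly. The proof must allow for the projection, which can turn noise into systematic motion. Let $\hat\omega(W)=\av{\|\hat\theta_{k+W}-\hat\theta_k\|^2}^{1/2}$ and $\Lambda=\mathcal E+\eta+\bar\rho$.

\begin{lemma}\label{l3}
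Under Assumptions~\ref{a1}--\ref{a3},
\begin{gather}
\mu^2\triangleq\av{\|m_k\|^2}\le2M_g^2(K\mathcal E+C_w^2\delta_1),\label{mu}\\
\hat\omega(W)\lesssim\eta W\sqrt\Lambda+\eta\sqrt W,\quad W\ge1.\label{disp}
\end{gather}
\end{lemma}

\pf{Proof}
Split $m_k$ into the moving averages of $\psi_tg_t$ and of $w_{t+1}g_t$. Convexity for the first and martingale orthogonality for the second give \eqref{mu}.

Let $W_0=c_0/(2M\sqrt{\delta_2})$ and $W_1=\max\{1,\lfloor W_0\rfloor\}$. We claim that
\begin{equation}\label{short}
\hat\omega(W)\lesssim\eta W\sqrt{\mathcal E}+\eta\sqrt W,\quad W\le W_1 .
\end{equation}
If $W\le1/\delta_1$, this follows from $\hat\omega(W)\le\eta W\mu$ and \eqref{mu}.

Otherwise $1/\delta_1<W\le W_0$. Let $Y=\max_{W'\le W}\hat\omega(W')$, attained at $W'$. Sum \eqref{one} over the times $t=k,\dots,k+W'-1$ with $\vartheta=\hat\theta_k$, for which $V_k(\vartheta)=0$. We have $Q_{t+1}-Q_t\preceq\sqrt{\delta_2}\|\xi_{t+1}\|I$ and $\E[\|\xi_{t+1}\|\mid\mathcal F_t]\le M$. Averaging over $k$ and dividing by $c_0$ gives
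\begin{align*}
Y^2\le{}&\frac{2\eta\mu}{\delta_1}Y+2\eta WM_g\sqrt{K\mathcal E}\,Y\\
&+\frac{\sqrt{\delta_2}MW}{c_0}Y^2+\frac{2\eta^2W\mu^2}{\delta_1}.
\end{align*}
The third term is at most $Y^2/2$. Since $1/\delta_1\le\sqrt{W/\delta_1}\le W$, we get
\[
Y\lesssim\eta W\sqrt{\mathcal E}+\eta\mu\sqrt{W/\delta_1}\lesssim\eta W\sqrt{\mathcal E}+\eta\sqrt W,
\]
which proves \eqref{short}.

For $W>W_1$, subadditivity of $\hat\omega$ and \eqref{short} give $\hat\omega(W)\lesssim\eta W(\sqrt{\mathcal E}+W_1^{-1/2})$. Finally, $1/W_1\lesssim\sqrt{\delta_2}/c_0=\sqrt{\eta\bar\rho}\le\Lambda$.\qed

\pf{Proof of Theorem~\ref{t1}}
(i) We may assume that $A$, $C_\Delta/\alpha$ and $B_{1/2}$ are at most $1/2$. Then $\rho\le1/2$, $\alpha/\delta_1=Aq\le1$ and $\delta_2/\delta_1=Aq\rho<1$. So \eqref{energy} and Lemma~\ref{l2}(i) apply, and
\begin{equation}\label{red1}
\mathcal E\le C(A+C_\Delta/\alpha)+P/(2\alpha).
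\end{equation}
By \eqref{step} and $C_\Delta\le\alpha\le\eta$, we have $\omega(W)\lesssim\min\{1,\eta W\}\le(\eta W)^{2/3}$. Lemma~\ref{l2}(iii) gives $P/\alpha\lesssim\sqrt{\delta_2\eta}/\alpha=\sqrt{\bar\rho}$, and Lemma~\ref{l2}(ii) gives $P/\alpha\lesssim\sqrt d\rho$. This proves \eqref{up1}.

(ii) Take $c_*=\min\{1,1/(4KM_g^2)\}$. By \eqref{mu},
\[
\frac{\alpha}{\delta_1}\av{H_k}\le\frac{\eta\mu^2}{\delta_1}\le\frac{\mathcal E}{2}+C\eta .
\]
Hence \eqref{energy} yields
\begin{equation}\label{red2}
\mathcal E\le C(\eta+C_\Delta/\alpha)+P/\alpha .
\end{equation}
The bound with $\sqrt d\rho$ follows from Lemma~\ref{l2}(ii). For the bound with $\bar\rho^{2/3}$, we may assume $\bar\rho\le1$. Put $S=\eta\sqrt\Lambda+C_\Delta$, so that $\eta\le S^{2/3}$. By \eqref{disp},
\[
\omega(W)\lesssim\min\{1,SW+\eta\sqrt W\}\lesssim(SW)^{2/3}.
\]
Lemma~\ref{l2}(iii) now gives
\[
P/\alpha\lesssim\sqrt{\bar\rho S/\eta}\le\bar\rho^{1/2}\Lambda^{1/4}+\bar\rho+C_\Delta/\alpha .
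\]
With \eqref{red2}, $\Lambda\lesssim\eta+\bar\rho+C_\Delta/\alpha+\bar\rho^{1/2}\Lambda^{1/4}$. Therefore $\mathcal E\le\Lambda\lesssim\eta+C_\Delta/\alpha+\bar\rho^{2/3}$.\qed

\pf{Proof of Theorem~\ref{t3}}
The derivations of \eqref{red1} and \eqref{red2} use only the properties $\max\{r_k,c_0\mathbf 1\}\le s_k\le r_k+c_0\mathbf 1$ and $s_{k+1}\ge\sqrt{\beta_2}s_k$ of the denominator, and these remain true. The reduction at the start of part (i) also remains valid, as $B_1\ge\rho$. For the new denominator,
\[
s_{k+1}-s_k\le\min\{t_k,\ \delta_2\xi_{k+1}^2/(2c_0)\}.
\]
Together with \eqref{tk}, this gives $P/\alpha\lesssim B_1$.\qed

\subsection{Proofs of the lower bounds}
The hypotheses $d\ge8$, $\beta_2\ge1/2$ and $C_\Delta\le1$ are now in force. Let $d'=\lfloor d/2\rfloor$. With $\mathbf e_i$ the standard basis, put
\[
a_j=\frac{\mathbf e_{2j-1}+\mathbf e_{2j}}{\sqrt2},\quad b_j=\frac{\mathbf e_{2j-1}-\mathbf e_{2j}}{\sqrt2},\quad j\le d',
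\]
and let $\mathcal A$ be the span of the $a_j$. We take
\[
D=\{\vartheta'+\vartheta'':\ \vartheta'\in\mathcal A,\ \vartheta''\perp\mathcal A,\ \|\vartheta'\|\le\tau,\ \|\vartheta''\|\le1\},
\]
where $\tau=1$ except in Lemma~\ref{l5}. Both $\hat\theta_0$ and all $\theta_k$ lie in $\mathcal A$. \emph{Step $k$} is the step that uses $\phi_{k-1}$ and produces $\hat\theta_k$. We use two kinds of steps.
\begin{itemize}
\item In a \emph{working} step, $\phi_{k-1}\in\mathcal A$, and we write $\xi_k=\sum_ju_{k,j}a_j$. There is no noise, except in Lemma~\ref{l6}.
\item In a \emph{probing} step, $\phi_{k-1}=\sum_jh_{k,j}b_j$ with $\|h_k\|\le1$, so that $e=\phi_{k-1}^\T x_{k-1}\in[-1,1]$. Under the absolute loss there is no noise. Under the squared loss, we draw $\zeta_k\in\{\pm1\}$ with conditional mean $e$ and set $\varepsilon_k=e-\zeta_k$, which gives $\ell_k=\zeta_k$. In both cases $\ell_k^2=1$.
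\end{itemize}
This noise is a martingale difference, is bounded by $2$, and has conditional variance at most $1$. Thus the assumptions hold with \eqref{consts}. Set $u_k=0$ in probing steps and $h_k=0$ in working steps.

The two coordinates of each pair always have the same second moment. Hence $Q_k$ leaves $\mathcal A$ and $\mathcal A^\perp$ invariant, and the projection acts on the two components separately. From now on, $X_k$ and $m_k$ denote the coordinates of the estimate and of the first moment along the $a_j$, and $v_{k,j}$, $s_{k,j}$ denote the common values on pair $j$. Then
\begin{equation}\label{reduced}
\begin{aligned}
m_k&=\beta_1m_{k-1}+\delta_1u_k,\\
v_k&=\beta_2v_{k-1}+\tfrac12\delta_2(u_k^2+h_k^2),
\end{aligned}
\end{equation}
and $X_k$ is the weighted projection of $X_{k-1}-\alpha m_k/s_k$ onto the ball of radius $\tau$.

If $h_{t,j}^2\ge c$ at all odd $t$ among the last $2l$ steps up to $k$, then $\beta_2\ge1/2$ gives
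\begin{equation}\label{heat}
v_{k,j}\ge\frac{c\,\delta_2}{2}\sum_{i<l}\beta_2^{2i+1}\ge\frac c6\bigl(1-\beta_2^{2l}\bigr).
\end{equation}

The main construction is the following.

\begin{lemma}[Second-moment term]\label{l4}
Let $\nu=1/2$ for the absolute loss and $\nu=2/3$ for the squared loss, and put $B=\min\{1,B_\nu\}$. Assume $A\le B$ in the first case and $A\le1$ in the second. Then some system with $\theta_k\equiv0$ has $J\gtrsim B$.
\end{lemma}

\pf{Proof}
Let $\epsilon>0$ be a sufficiently small absolute constant. Until the last line of the proof, implied constants do not depend on $\epsilon$.

\emph{Step 1: Time scale.} For integers $T\ge1$, let
\[
\chi=\min\{1,T\delta_2\},\quad F=\frac{\sqrt\chi}{\alpha T},\quad U=\frac{c_0+\sqrt\chi}{\alpha T}.
\]
At $T=1$, since $\alpha\le q$, we have
\[
F^2=\rho/\alpha\ge\rho/q\ge\tfrac12\min\{\sqrt d\rho,\bar\rho\}\ge B^2/2 .
\]
As $T$ grows, $F$ tends to zero and loses at most a factor $2$ at each increment. We may therefore fix $T$ with
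\begin{equation}\label{F}
\epsilon B/2\le F\le\epsilon B .
\end{equation}
From $F\le\epsilon\sqrt d\rho$ we get $T\delta_2\ge\sqrt\chi/(\epsilon\sqrt d)$. For either value of $\chi$, this implies $T\delta_2d\ge1/\epsilon$. In particular $\chi\ge1/d$, and so
\begin{equation}\label{lagscale}
\frac1{\delta_1T}=\frac{Aq}{\alpha T}\le AU .
\end{equation}
If $\chi=1$, then $U\le2F$. Otherwise $U=F+F^2/\bar\rho$, and $\bar\rho\ge B^{1/\nu}$. In both cases $U\le2\epsilon B^{2-1/\nu}$. By \eqref{F} and the hypothesis on $A$,
\begin{equation}\label{U}
U\le2\epsilon,\quad AU^2\le8\epsilon F,\quad\text{and}\quad U^2\le8\epsilon F\ \text{ if }\nu=\tfrac23 .
\end{equation}
We use only the first $N=\max\{4,\lceil16/(T\delta_2)\rceil\}$ pairs. For small $\epsilon$ we have $N\le d'$. Moreover, $N\chi\le20$ and $\beta_2^{TN}\le e^{-16}$.

\emph{Step 2: The wave.} Divide the steps into stages $i=0,1,\dots$ of $6T$ steps each. In stage $i$, pair $j$ has \emph{age} $(i-j)\bmod N$. All odd steps are probing, with
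\[
h_{k,j}^2=\begin{cases}\chi/100+1/4,&\text{if pair $j$ has age 2 or 3},\\ \chi/100,&\text{otherwise}.\end{cases}
\]
Thus $\|h_k\|\le1$. All even steps are working.

We next define a reference path $z_k\in\mathbb R^N$. In each stage $i\ge N$, let $\varphi_k$ equal $0$ in the first third, increase by $\pi/(4T)$ at each of the $T$ even steps of the middle third, and equal $\pi/4$ in the last third. Call those $T$ steps \emph{moving}. Put
\[
z_{k,j}=\tfrac12\sin(\varphi_k+l\pi/4)\quad\text{if pair $j$ has age $l\le3$},
\]
and $z_{k,j}=0$ otherwise. The values at the end of one stage and the start of the next agree. For $k\le6TN$, freeze $z_k$ at its value at the start of stage $N$. Then $\|z_k\|^2=1/2$, the path changes only at moving steps, and $\|z_k-z_{k-1}\|\le1/T$.

Let $\mathcal U$ be the set of all deterministic sequences $u=(u_k)_{k\ge1}$ with
\[
|u_{k,j}|\le(c_0+2\sqrt\chi)\,|z_{k,j}-z_{k-1,j}|/\alpha .
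\]
Each $u\in\mathcal U$ has $\|u_k\|\le2U\le4\epsilon$, and determines $m_k$, $v_k$ and $s_k$ through \eqref{reduced}.

\emph{Step 3: Denominators.} Fix $u\in\mathcal U$. Among any $6TN$ consecutive steps, a given pair has age at most $3$ during at most $24T$ steps. The total weight $\frac12\delta_2\sum_t\beta_2^{k-t}$ of such steps $t\le k$ is therefore at most
\[
\min\Bigl\{\frac12,\frac{12T\delta_2}{1-e^{-96}}\Bigr\}\le13\chi .
\]
It follows that, for all $k$ and $j$,
\[
v_{k,j}\le\chi/200+13\chi(1/4+16\epsilon^2)\le4\chi .
\]
By \eqref{heat}, also $v_{k,j}\gtrsim\chi$ for $k\ge6TN$. Thus $s_{k,j}\asymp c_0+\sqrt\chi$ for these $k$.

Now let $k$ lie in the last two thirds of a stage $i\ge N$. For ages 2 and 3, \eqref{heat} gives
\[
v_{k,j}\ge(1-e^{-2T\delta_2})/24\ge\chi/36 .
\]
A pair of age 0 or 1 last received the extra probing $1/4$ at least $6T(N-4)+2T\ge TN/2$ steps earlier. For such a pair,
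\[
v_{k,j}\le\chi/200+13\chi(e^{-8}/4+16\epsilon^2)\le\chi/100 .
\]

Because of the momentum, a gradient acts through future denominators. We therefore introduce their harmonic mean $\lambda_{k,j}$, given by
\begin{equation}\label{lambda}
\frac1{\lambda_{k,j}}=\delta_1\sum_{t\ge k}\frac{\beta_1^{t-k}}{s_{t,j}}=\frac{\delta_1}{s_{k,j}}+\frac{\beta_1}{\lambda_{k+1,j}} .
\end{equation}
Then $\lambda_{k,j}-c_0$ is the mean of $\sqrt{v_{t,j}}$ under the probability weights $\lambda_{k,j}\delta_1\beta_1^{t-k}/s_{t,j}$, $t\ge k$. If $k$ is a moving step, the times beyond the current stage have total weight $\lesssim\beta_1^{2T}\le e^{-1/\epsilon}$, by \eqref{lagscale} and \eqref{U}. So for small $\epsilon$, at every moving step,
\begin{equation}\label{gap}
\begin{aligned}
\lambda_{k,j}&\ge c_0+\sqrt\chi/7&&\text{for ages 2 and 3},\\
\lambda_{k,j}&\le c_0+\sqrt\chi/9&&\text{for ages 0 and 1}.
\end{aligned}
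\end{equation}

\emph{Step 4: Exact steering.} Map $u\in\mathcal U$ to the sequence with entries $\lambda_{k,j}(z_{k-1,j}-z_{k,j})/\alpha$. The image lies in $\mathcal U$, because $\lambda_{k,j}\le c_0+2\sqrt\chi$. In the product topology $\mathcal U$ is compact and convex, and the map is continuous since the series in \eqref{lambda} converges uniformly in $u$. By the Schauder--Tychonoff theorem~\cite{tychonoff}, a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. Hence there is $u\in\mathcal U$ with
\begin{equation}\label{fix}
\alpha u_k/\lambda_k=z_{k-1}-z_k,\quad k\ge1 .
\end{equation}
For this $u$, define $X_0=z_0$ and $X_k=X_{k-1}-\alpha m_k/s_k$. By \eqref{lambda},
\begin{align*}
X_k-\alpha\gamma\frac{m_k}{\lambda_{k+1}}&=X_{k-1}-\frac{\alpha m_k}{\delta_1\lambda_k}\\
&=X_{k-1}-\alpha\gamma\frac{m_{k-1}}{\lambda_k}-\frac{\alpha u_k}{\lambda_k}.
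\end{align*}
So \eqref{fix} gives $X_k=z_k+\alpha\gamma m_k/\lambda_{k+1}$ for all $k$. For $k\le6TN$ we have $m_k=0$. Afterwards, $\|m_k\|\le2U$ and $\lambda_{k+1,j}\gtrsim c_0+\sqrt\chi=\alpha TU$. Therefore
\begin{equation}\label{lag}
\|X_k-z_k\|\lesssim\frac1{\delta_1T}\le AU\le2\epsilon .
\end{equation}
In particular $\|X_k\|<1$, so the projection would leave $X_k$ unchanged.

\emph{Step 5: Realization by regressors.} Let $k$ be a moving step and put $\Phi=\varphi_{k-1}+\varphi_k\in[0,\pi/2]$. The squares $z_{k,j}^2$ increase for ages 0 and 1 and decrease for ages 2 and 3. The total increase and the total decrease both equal
\[
\frac14\sin\frac{\pi}{4T}\,(\sin\Phi+\cos\Phi)\ge\frac1{8T}.
\]
Using \eqref{fix}, the inequality $a(a-b)\ge(a^2-b^2)/2$, and \eqref{gap}, we obtain
\[
u_k^\T z_{k-1}\ge\frac1{2\alpha}\sum_j\lambda_{k,j}(z_{k-1,j}^2-z_{k,j}^2)\ge\frac{F}{504}.
\]
By \eqref{lag} and \eqref{U}, $|u_k^\T(X_{k-1}-z_{k-1})|\lesssim AU^2\le8\epsilon F$. For small $\epsilon$, it follows that
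\[
E_k\triangleq u_k^\T X_{k-1}\ge F/1000 .
\]
Under the absolute loss, take $\phi_{k-1}=\sum_ju_{k,j}a_j$, whose norm is at most $4\epsilon$. The residual at $X_{k-1}$ is $E_k>0$, so the gradient has coordinates $u_k$ and the loss is $E_k$.

Under the squared loss, take $\phi_{k-1}=E_k^{-1/2}\sum_ju_{k,j}a_j$. Its norm is at most $1$, since $\|u_k\|^2\le4U^2\le32\epsilon F\le E_k$. The residual is $E_k^{1/2}$, so the gradient again has coordinates $u_k$, and the loss is $E_k/2$.

At all other even steps, take $\phi_{k-1}=0$. These regressors are deterministic. By induction on $k$, Adam started at $\sum_jz_{0,j}a_j$ produces exactly $u_k$ and $X_k$, for every realization of the noise. One sixth of the steps after the first $N$ stages are moving. Thus $J\ge F/12000\gtrsim B$.\qed

The next two lemmas use only the regressors $\bar a=d'^{-1/2}\sum_ja_j$ and $\bar b=d'^{-1/2}\sum_jb_j$, with $\ell_k^2=1$ at every step. Then $v_{k,j}=(1-\beta_2^k)/(2d')$ for all $j$. The gain $\eta_k=\alpha/s_{k,j}$ decreases to a limit $\bar\eta$ with $\alpha/(2q)\le\bar\eta\le\alpha/q$. Take $\theta_k\equiv0$ and $\hat\theta_0=\tau\bar a$. Along $\bar a$, the algorithm is the scalar recursion
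\begin{equation}\label{scalar}
\begin{aligned}
m_k&=\beta_1m_{k-1}+\delta_1u_k,\\
X_k&=\operatorname{clip}_{[-\tau,\tau]}(X_{k-1}-\eta_km_k),
\end{aligned}
\end{equation}
with $|u_k|\le1$ and $|m_k|\le1$.

\begin{lemma}[Momentum term]\label{l5}
Under the absolute loss, some system with $\theta_k\equiv0$ has $J\gtrsim\min\{1,A\}$.
\end{lemma}

\pf{Proof}
Let $\tau=10^{-7}\min\{1,\bar\eta/\delta_1\}\asymp\min\{1,A\}$. A \emph{push} uses $\bar a$; it has $u_k=\operatorname{sgn}X_{k-1}$ and loss $|X_{k-1}|$. A \emph{coast} uses $\bar b$ and has $u_k=0$. First coast until $\eta_k\le2\bar\eta$, which leaves $X=\tau$ and $m=0$.

If $\delta_1\ge1/100$, push forever. From $X_{k-1}=\tau$ and $m_{k-1}\in[-\delta_1,0]$ we get $m_k\in[\delta_1^2,\delta_1]$, and so $X_k=-\tau$, because $\bar\eta\delta_1^2\ge2\tau$. By symmetry the estimate alternates between $\pm\tau$, and $J=\tau$.

Let $\delta_1<1/100$. From a state with $X=\tau$ and $m\le0$, push until $X<\tau/2$. Meanwhile $m$ increases towards $1$, so this takes a finite number $t$ of steps and ends with $m=m_*>0$, where $\tau/2\le2\bar\eta m_*t$. We claim that
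\[
\bar\eta m_*/\delta_1\ge8\tau .
\]
This is clear if $m_*>1/100$. Otherwise each push raises $m$ by at least $\delta_1/2$, so at most $1+2m_*/\delta_1$ of the pushes have $m>0$. Then
\[
\tau/2\le2\bar\eta m_*(1+2m_*/\delta_1)\le0.06\,\bar\eta m_*/\delta_1,
\]
which proves the claim.

Now coast for $l=\lceil3\tau/(\bar\eta m_*)\rceil\le12t$ steps. The claim gives $l\delta_1\le1/2$, so $m\ge m_*/2$ throughout, and the unclipped moves add up to at least $3\tau/2$. We arrive at $X=-\tau$ with $m\ge0$, and repeat with the signs reversed. At least $1/13$ of the steps are pushes, each with loss at least $\tau/2$. Hence $J\ge\tau/26$.\qed

The last two terms are the familiar noise and lag errors of constant-gain algorithms.

\begin{lemma}[Noise term]\label{l6}
Under the squared loss, if $A\le c_*$ for a small absolute $c_*$, then some system with $\theta_k\equiv0$ has $J\gtrsim\alpha/q$.
\end{lemma}

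\pf{Proof}
Use $\bar a$ at every step, with the noise rule of a probing step. Then \eqref{scalar} holds with $\tau=1$ and $u_k=\zeta_k$, where $\E[\zeta_k\mid\mathcal F_{k-1}]=X_{k-1}$. Also $\mathcal E=\av{X_k^2}=2J$ and $\bar\eta\le c_*\delta_1$. Let $W=\lfloor1/(4\bar\eta)\rfloor$, $\Omega_k=\{|X_k|\le1/2\}$ and
\[
Z_k=\mathbb I_{\Omega_k}\,\bar\eta\sum_{t=k+1}^{k+W}(\zeta_t-X_{t-1}).
\]
By martingale orthogonality and Markov's inequality,
\[
\E Z_k^2\ge\bar\eta^2\sum_{t=k+1}^{k+W}(1-4\E X_k^2-\E X_{t-1}^2).
\]
So either $\mathcal E\ge1/10$, and we are done, or $\av{Z_k^2}\ge\bar\eta/16$.

For large $k$, no clipping occurs on $\Omega_k$ during these $W$ steps. Since $\zeta_t=m_t+\gamma(m_t-m_{t-1})$ and $\eta_t\to\bar\eta$, we have, uniformly on $\Omega_k$,
\begin{align*}
Z_k={}&X_k-X_{k+W}-\bar\eta\sum_{t=k+1}^{k+W}X_{t-1}\\
&+\bar\eta\gamma(m_{k+W}-m_k)+o(1).
\end{align*}
With \eqref{mu}, this gives $\av{Z_k^2}\lesssim\mathcal E+(\bar\eta/\delta_1)^2(\mathcal E+\delta_1)\lesssim\mathcal E+c_*\bar\eta$. For small $c_*$, we conclude that $\mathcal E\gtrsim\bar\eta$.\qed

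\begin{lemma}[Drift term]\label{l7}
Under either loss, some system has $J\gtrsim\min\{1,C_\Delta/\alpha\}$.
\end{lemma}

\pf{Proof}
Assume $C_\Delta>0$. Let $W=\lceil2/C_\Delta\rceil\in[2,3/C_\Delta]$ and $\sigma=\min\{1,C_\Delta/(72\alpha)\}$. Take $\hat\theta_0=0$ and $\theta_k=\cos(\pi k/(2W))a_1$, whose increments are at most $C_\Delta$. At odd steps, probe with $b_1$. At even steps, work with $\sigma a_1$ under the absolute loss and with $\sqrt\sigma a_1$ under the squared loss.

Then $|m_{k,1}|\le2\sigma$, and eventually $s_{k,1}\ge1/3$ by \eqref{heat}. Over $2W$ steps, $X_{k,1}$ then moves by at most $12\alpha\sigma W\le1/2$, while $\theta_k$ changes sign. So for large $k$, the error $e_k=a_1^\T x_k$ satisfies
\[
|e_k|+|e_{k+2W}|\ge2\cos^2\frac{\pi k}{2W}-\frac12=\frac12+\cos\frac{\pi k}{W}.
\]
The last cosine has mean zero over odd $k$, so $|e_k|$ has long-run mean at least $1/4$ over odd $k$. The loss at these times is $\sigma|e_k|$ or $\sigma e_k^2/2$. Hence $J\ge\sigma/64$.\qed

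\pf{Proof of Theorem~\ref{t2}}
It suffices to attain the largest of the three terms, each truncated at one. For (i), use Lemmas~\ref{l4}, \ref{l5} and~\ref{l7}. If the hypothesis $A\le B$ of Lemma~\ref{l4} fails, then Lemma~\ref{l5} already gives $J\gtrsim B$. For (ii), use Lemmas~\ref{l4}, \ref{l6} and~\ref{l7}.\qed

\pf{Proof of Corollary~\ref{cor}}
Let
\[
R(\alpha)=\alpha+C_\Delta/\alpha+\min\{\sqrt d\,\delta_2/\alpha,(\delta_2/\alpha)^\nu\}.
\]
Since $q\le2$ and $c_0\le1$, Theorem~\ref{t2} gives $\sup J\gtrsim\min\{1,R(\alpha)\}$ with $\nu=1/2$ or $2/3$. At $\beta_1=0$ and $c_0=1$, Theorems~\ref{t1} and~\ref{t3} give $\sup J\lesssim R(\alpha)$ with $\nu=1/2$, $2/3$ or $1$.

The second and third terms of $R$ are nonincreasing in $\alpha$. They equal $\alpha$ at $\alpha_1=\sqrt{C_\Delta}$ and at $\alpha_2=\min\{d^{1/4}\delta_2^{1/2},\delta_2^{\nu/(1+\nu)}\}$, respectively. Hence $R(\alpha)\ge\max\{\alpha_1,\alpha_2\}$ for every $\alpha$. Conversely, $R(\alpha)\lesssim\max\{\alpha_1,\alpha_2\}$ at the admissible stepsize $\alpha=c_*\max\{\alpha_1,\alpha_2\}$.\qed

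\section{Conclusion}\label{s5}
We have found the exact order of the worst-case long-run prediction error of Adam without excitation. Forgetting in the second moment has a cost that is governed by $(1-\beta_2)/\alpha$ and grows with the dimension. It saturates at the power $1/2$ in general and at the power $2/3$ for least squares, and it is at most linear when the offset is placed inside the square root.

The upper bounds hold for every $p\in[1,2]$. The lower bounds are proved for $p=2$, $d\ge8$ and $\beta_2\ge1/2$, on data that depend on the hyperparameters. We have not treated the initial transient, sharpness for $p<2$ or in very low dimension, or whether the same exponents can occur with stationary data.

\end{document}
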